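\documentclass[pra,aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\maj}{\mathsf{maj}}

\begin{document}

\title{Robust Two-Dimensional Memories with Spin-Flip and Inversion Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Toom's rule and its relatives resist biased noise because their flat domain walls move. Symmetry under a spin flip combined with a spatial inversion forbids this motion, and so appears to forbid robust memory. We prove that it does not. We give a weighted majority vote with inversion-symmetric weights that stores a bit for an exponentially long time at all sufficiently small noise strengths and all biases up to $1/10$. Its domain walls split in two and release a paramagnetic phase, so that errors are corrected in two stages. We then determine exactly the noise parameters at which some monotone two-state rule with spin-flip and full square-lattice symmetry preserves the sign of the magnetization. Totally biased noise defeats every such rule, but we give a non-monotone rule with the same symmetries that tolerates weak noise of any bias. All results hold for both synchronous and asynchronous updates. The monotone rules have large finite range, and the non-monotone rule has range seven.
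\end{abstract}

\maketitle

\paragraph*{Introduction:}
The Ising ferromagnet loses one of its two ordered phases in any nonzero magnetic field. Some non-equilibrium spin systems keep both, and can therefore protect a bit against noise that favors one of its values \cite{toom,bg}. This work asks whether the spatial asymmetry of the known examples is necessary.

We use the setting of Pajouheshgar, Bhardwaj, Selub and Lake \cite{pbsl}, but allow any finite range. Spins $s_x=\pm1$ live on an $L\times L$ torus, and $\A$ is a translation-invariant cellular automaton rule. An update of a site applies $\A$ with probability $1-p$. Otherwise it is a \emph{noise update}, which writes $\pm1$ with probability
\begin{equation}
q_\pm=p(1\pm\eta)/2 .
\end{equation}
Here $p$ is the noise strength and $\eta$ is the bias. Updates are either synchronous (all sites at every integer time) or asynchronous (independent Poisson clocks of rate one).

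Let $m=L^{-2}\sum_x s_x$. We say that $\A$ \emph{remembers} at $(p,\eta)$ if there is $c>0$ such that, for both signs and all large $L$, the dynamics started from the all-$(\pm1)$ state satisfies
\begin{equation}\label{remember}
\PP\big[\pm m(t)\ge c\ \text{ for all }t\le e^{cL}\big]\ge 1-e^{-cL}.
\end{equation}
A \emph{robust memory} is a rule that remembers on a nonempty open subset of the $(p,\eta)$ plane. This is a quantitative form of the definition in the main text of Ref.~\cite{pbsl}.

Robustness is usually explained through the speed $v(\hat n)$ at which the $+$ phase invades the $-$ phase across a flat wall with normal $\hat n$ \cite{bg,munoz,huse}. For a suitable function $v$, droplets of either sign shrink ballistically, and a weak bias cannot reverse this. Let $X$ be the global spin flip and $C_\pi$ the rotation by $\pi$. The product $XC_\pi$ maps each flat wall to itself while reversing its motion. A dynamics with this symmetry therefore has $v\equiv0$ at zero bias, just as the Ising model does.

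Earlier results fit this picture. Ref.~\cite{pbsl} proves that a synchronous majority vote on a subset of the $3\times3$ block erodes all finite droplets exactly when the subset has no $C_\pi$ symmetry. Lake and Ro \cite{squeezing} construct ``squeezing'' memories in which $X$ is combined with a lattice symmetry, and find that $C_\pi$ is the one choice that fails. Chakraborty and Lee \cite{cl} prove asynchronous stability for one of these rules and for others, again through advancing walls. Swart, Szab\'o and Toninelli conjecture that the symmetric nearest-neighbor vote has a unique steady state at any nonzero bias \cite{sst}.

We show that $XC_\pi$ symmetry is nevertheless compatible with robust memory, even among majority votes. To our knowledge, the rules below are the first two-state robust memories with this symmetry.

\paragraph*{A symmetric majority vote:}
Let $\Lambda_x=x+[-R,R]^2$, let $h_x$ be the average spin in $\Lambda_x$, and put $u=(R,0)$. Consider the weighted vote
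\begin{equation}\label{vote}
\A(s)_x=\operatorname{sgn}\big(7h_x+9s_x+3s_{x+u}+3s_{x-u}\big),
\end{equation}
with ties resolved in favor of $s_x$. All sites of the box have the same weight, except for three. Equivalently,
\begin{equation}\label{flip}
s_x\text{ flips}\iff s_{x+u}=s_{x-u}=-s_x\ \text{ and }\ -s_xh_x>3/7 .
\end{equation}
This rule is monotone. It commutes with $X$, with $C_\pi$, and with reflections in both axes.

\begin{theorem}[a symmetric majority vote is robust]\label{thm:vote}
There is $p_*>0$ such that, for every sufficiently large $R$, the vote \eqref{vote} remembers at all $(p,\eta)$ with
\[
0<p\le p_*,\qquad |\eta|\le 1/10,
\]
under both synchronous and asynchronous updates. At these parameters the dynamics on $\Z^2$ has three translation-invariant steady states in which, respectively, $h_0<-3/7$, $|h_0|\le3/7$ and $h_0>3/7$ with probability at least $0.98$.
\end{theorem}

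The range $R$ does not depend on $p$, so a single rule has a memory phase reaching down to zero noise. The form of the noise is also unimportant. Suppose the probability that an update writes $+1$ is changed from its value at $(p,0)$ by at most $p/20$, in a way that may depend on position, time and history. By monotonicity, the resulting process lies between those with $\eta=\pm1/10$, so it too satisfies \eqref{remember}.

The vote has two further features that would ordinarily suggest fragility. Its interactions are reciprocal: every flip it makes lowers the energy of the Ising ferromagnet whose couplings are the weights. It is also not an eroder, since without noise two wrong spins at $x$ and $x+u$ stay wrong forever. Frozen domains therefore do not exclude an open memory phase. Noise-stabilized memory was observed numerically in Ref.~\cite{pbsl}, and proved in Ref.~\cite{mst} for a modification of G\'acs' automaton. Theorem~\ref{thm:vote} gives a rigorous two-state example of a non-eroding memory.

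\paragraph*{Splitting domain walls:}
The symmetry argument is correct in one respect. Take a monotone $XC_\pi$-symmetric rule on $\Z^2$ at $\eta=0$, and start with $s_y=+1$ exactly when $\hat n\cdot y<0$. If $\hat n\cdot x\ge0$, applying $XC_\pi$ about $x$ increases the initial state. Hence $-\langle s_x(t)\rangle\ge\langle s_x(t)\rangle$ for all $t$, and the $+$ phase never advances. What the argument misses is that \emph{both} phases may retreat, leaving a third phase between them. The two new walls are exchanged by the symmetry, so neither has to stand still.

We first describe this heuristically for the vote \eqref{vote}, at $\eta=0$ and small $p$. Where $|h|\le3/7$ the rule does nothing, and the noise produces a paramagnet. Where $h>3/7$, the rule removes isolated minus spins from the horizontal chains $x+\Z u$. Noise breaks longer minus segments into isolated spins, so these chains order almost perfectly. Now consider a wall between the $+$ phase and the paramagnet.
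\begin{itemize}
\item If the wall is horizontal, the chains run parallel to it and are ordered right up to it. At the wall $h\approx1/2>3/7$, so the $+$ phase advances.
\item If the wall is vertical, each ordered site within distance $R$ of it has a chain neighbor in the paramagnet. That neighbor often blocks corrections, which lowers the local magnetization to at most $2/3$. At the wall $h\lesssim1/3<3/7$, so the paramagnet advances.
\end{itemize}
The same holds for the $-$ phase. A large $+$ droplet in the $-$ phase is therefore corrected in two stages. First the paramagnet squeezes it out from the left and right. Then the $-$ phase squeezes out the paramagnet from above and below.

Each stage is a squeezing process in the sense of Ref.~\cite{squeezing}. Correction through an intermediate pattern goes back to the one-dimensional rule of G\'acs, Kurdyumov and Levin \cite{gkl}, which has the analogous symmetry but is believed to forget under any noise \cite{desa}. The closest rigorous precedent is due to G\'acs and T\"orm\"a \cite{gt}, who prove stability for one-dimensional multi-state monotone rules that erode one level at a time. Here there are only two states, and the intermediate level is a phase that the dynamics has to generate.

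App.~\ref{app:criterion} proves a stability criterion for two-stage squeezing, and App.~\ref{app:vote} deduces Theorem~\ref{thm:vote}. The criterion adapts Toom's Peierls argument, in the form developed in Refs.~\cite{bs,gacs,sst}. Its use on space-time blocks follows the approach of Refs.~\cite{bramson,gray,cl}.

\paragraph*{The symmetric landscape:}
Call a rule \emph{fully symmetric} if it commutes with $X$ and with all rotations and reflections of the square lattice. How much noise can such rules tolerate? No rule of any kind remembers if $q_+\ge1/2$ or $q_-\ge1/2$, since the noise alone then sets half of the spins. For monotone rules, symmetry adds just one further restriction.

\begin{theorem}[the exact region for monotone rules]\label{thm:monotone}
Let $\Omega=\{(p,\eta):0<q_+<1/2,\ 0<q_-<1/2\}$.
\begin{enumerate}
\item[(a)] For every compact subset of $\Omega$, there is a fully symmetric monotone rule of finite range that remembers throughout that subset, under both update schemes.
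\item[(b)] If $p>0$ and $(p,\eta)\notin\Omega$, then no monotone finite-range rule commuting with $XC_\pi$ remembers at $(p,\eta)$, under either update scheme.
\end{enumerate}
\end{theorem}

The rules in part (a) have the form
\begin{equation}\label{template}
\A(s)_x=\maj\big(g(s)_x,\,-g(-s)_x,\,f(s)_x\big).
\end{equation}
Here $g(s)_x=+1$ signals that $+$ order has been detected near $x$. If exactly one kind of order is detected, the rule imposes it. Otherwise it runs a spin-flip symmetric rule $f$, which maintains the third phase. The detector looks for order at both members of one of the four pairs
\begin{equation}\label{pairs}
\{(2,-1),(-1,2)\},\quad\{(1,2),(-2,-1)\},\quad\{(-2,1),(1,-2)\},\quad\{(-1,-2),(2,1)\},
\end{equation}
suitably scaled and translated to $x$. This family is invariant under the point group. Every pair straddles the vertical axis, so order retreats at vertical walls. The first and third pairs lie strictly on opposite sides of the line $x_1+x_2=0$, so order advances at diagonal walls.

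At strong noise and strong bias, the magnetization is a poor way to recognize the third phase. In App.~\ref{app:monotone} we recognize it by its fluctuations instead. The rule $f$ turns $O(a)$ coincident noise events into a cluster of $O(a^2)$ spins, which makes large clusters of either sign far more common than minority clusters are in an ordered phase.

\paragraph*{Noise of any bias:}
By Theorem~\ref{thm:monotone}(b), a symmetric rule that survives totally biased noise cannot be monotone. It also cannot rely on noise to create the third phase. Both requirements can be met at short range.

Let $P_y$ consist of $y$ and its four nearest neighbors. Set $g(s)_x=+1$ if $s\equiv+1$ on $P_{x+2v}\cup P_{x+2v'}$ for some pair $\{v,v'\}$ in \eqref{pairs}, and $g(s)_x=-1$ otherwise. Let $d_x$ be the $\ell^1$ distance from $x$ to the nearest opposite spin, and set
\begin{equation}\label{texture}
f(s)_x=\begin{cases}-s_x,& d_x\in\{2,4,6\},\\ s_x,&\text{otherwise.}\end{cases}
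\end{equation}
This $f$ breaks up uniform regions near a wall into a fine texture.

\begin{theorem}[a fully symmetric memory for all biases]\label{thm:all}
With these choices, \eqref{template} is a fully symmetric rule of range seven. There is $p_*>0$ such that it remembers for all $p\le p_*$ and all $\eta\in[-1,1]$, under both update schemes. The bound \eqref{remember} persists if an adversary chooses the values written by the noise updates.
\end{theorem}

The proof is in App.~\ref{app:all}.

\paragraph*{Outlook:}
The velocity of the wall between two memory states does not determine whether they are robust, because an intermediate phase can correct errors on their behalf. A classification of memories must therefore account for such phases.

Our results do not settle the conjecture of Ref.~\cite{sst}, or the behavior of other unweighted symmetric votes at partial bias. They show that a proof of fragility cannot rest only on monotonicity, symmetry, reciprocity and weak noise, all of which hold in Theorem~\ref{thm:vote}. The large central weight in \eqref{vote} is what makes its paramagnet possible. Inertia of this kind has been found to make the ordering transition of majority votes on networks discontinuous \cite{inertia}, and such transitions are natural places to look for shorter-range examples.

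We have not optimized $R$ or $p_*$, and the values given by the proofs are far from practical. We do not know whether a $3\times3$ rule with $XC_\pi$ symmetry can be robust, or whether a weighted vote can be both robust and fully symmetric. Finally, all our rules use the lattice to distinguish some directions from others. They leave open the possibility of robust memory in a medium with continuous rotation symmetry.

\appendix
\begin{center}\textbf{\large Supplementary information}\end{center}

\subsection*{Contents}
\begin{itemize}
\item Section~\ref{app:criterion}: a stability criterion for two-stage squeezing.
\item Section~\ref{app:vote}: proof of Theorem~\ref{thm:vote}.
\item Section~\ref{app:monotone}: proof of Theorem~\ref{thm:monotone}.
\item Section~\ref{app:all}: proof of Theorem~\ref{thm:all}.
\end{itemize}

\section{Stability of two-stage squeezing}\label{app:criterion}

We treat both update schemes together. Trajectories $s(t)$ are piecewise constant and right-continuous, and an update at time $t$ reads the state just before $t$. Each update is a rule update, a $+$ noise update or a $-$ noise update. The times and types of updates are independent for distinct sites and for disjoint time intervals.

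By spin-flip symmetry, it suffices to prove \eqref{remember} for the all-$(-1)$ initial state. We generate updates at negative times too, but set $s(t)\equiv-1$ for $t\le0$. Distances are in the sup norm unless stated otherwise. The symbols $\ell_1,\ell_2$ denote linear forms in the spatial coordinates, chosen from $x_1$, $x_2$ and $x_1+x_2$.

\subsection{A Peierls bound}

Elements of $(\Z/n\Z)^2\times\{0,1,2,\dots\}$ will be called \emph{blocks}, and the last coordinate is the \emph{layer}. Given an integer $r\ge1$, say that $z'$ is \emph{behind} $z$ if $|z'-z|\le r$ and the layer of $z'$ is at most that of $z$.

\begin{lemma}[two-stage Peierls bound]\label{lem:peierls}
For all $r\ge1$ and $\delta>0$ there are $\varepsilon,c>0$ with the following property. Let $F,D_1,D_2$ be random sets of blocks, with functions $t_j:D_j\to\mathbb R$. Assume:
\begin{enumerate}
\item[(i)] $\PP[S\subset F]\le\varepsilon^{|S|}$ for every finite set $S$.
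\item[(ii)] For $j=1,2$, each $z\in D_j\setminus F$ has two blocks $z^\pm\in D_j$ behind it such that
\[
t_j(z^\pm)<t_j(z),\qquad \pm\ell_j(z^\pm-z)\ge1 .
\]
For $j=2$ this is required only if no block of $D_1$ is behind $z$.
\end{enumerate}
Then for large $n$, with probability at least $1-e^{-cn}$, each layer $k\le e^{cn}$ contains at most $\delta n^2$ blocks of $F\cup D_1\cup D_2$.
\end{lemma}

\begin{proof}
Call the blocks of $F$ \emph{faults}, and put $\lambda=4r+1$. A \emph{walk} $w$ is a sequence of blocks with steps of length at most $2r$. Write $|w|$ for its number of steps and $\phi(w)$ for the number of distinct faults it visits. Call it \emph{dense} if $|w|+1\le\lambda^2\phi(w)$.

\emph{Step 1: the ancestry graph.} Lift all sets periodically to $\Z^2\times\{0,1,\dots\}$. Divide $F\cup D_1\cup D_2$ into four classes, and assign parents as follows.
\begin{enumerate}
\item[0.] A fault has no parents.
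\item[1.] A block of $D_1\setminus F$ has the two parents given by (ii) with $j=1$.
\item[$1'$.] A remaining block with a block of $D_1$ behind it has one such block as its only parent.
\item[2.] Any other block has the two parents given by (ii) with $j=2$.
\end{enumerate}
Order the classes as listed, and order class $j=1,2$ internally by $t_j$. Parents then strictly precede their children.

Fix $z\in F\cup D_1\cup D_2$. Only finitely many blocks of the torus lie in layers up to that of $z$, so chains of parents from $z$ have bounded length. Thus $z$ has finitely many ancestors. Build the graph on $z$ and its ancestors by adding them one at a time in the above order, joining each to its parents.

\emph{Step 2: walks inside components.} We claim that at each moment, any vertices $a,b$ of one component, possibly equal, are joined by a walk $w$ from $a$ to $b$ that uses only vertices of that component and satisfies
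\begin{equation}\label{invariant}
|w|+\ell_j(a-b)+\lambda\le\lambda^j\phi(w).
\end{equation}
Here $j=1$ while classes 0 and 1 are added, and $j=2$ afterwards.

For a single fault, take the walk with no steps. Next suppose that a vertex $v$ of class $j\in\{1,2\}$ is added, with parents $v^\pm$.

If the parents lie in different components, let $a$ be in one and $b$ in the other. Walk from $a$ to the parent in its component, jump to the other parent, and walk on to $b$. The jump adds one step and changes $\ell_j$ by at most $4r$, for a total cost of at most $\lambda$. The two walks visit disjoint sets of faults. Adding their inequalities therefore gives \eqref{invariant}.

This covers all pairs of old vertices in the new component. If $a=v$, start from $v^+$ and prepend the step $v\to v^+$. This raises $|w|$ by one and lowers $\ell_j(a-b)$ by at least one. If $b=v$, append the step $v^-\to v$, with the same effect. So \eqref{invariant} is preserved.

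It remains to pass from $j=1$ to $j=2$. Once class 1 is complete, we may order any pair so that $\ell_1(a-b)\ge0$, and reverse the resulting walk if necessary. Thus every pair in a component is joined by a walk with $|w|\le\lambda(\phi(w)-1)$. Vertices of class $1'$ attach to vertices of class 0 or 1 and merge no components. After any number of them are added, we therefore have walks with $|w|\le\lambda(\phi(w)-1)+2$. Since $\ell_2(a-b)\le4r|w|$,
\[
|w|+\ell_2(a-b)+\lambda\le\lambda|w|+\lambda\le\lambda^2(\phi(w)-1)+3\lambda\le\lambda^2\phi(w).
\]
This proves the claim. Ordering the endpoints so that $\ell_j(a-b)\ge0$, we see that any two vertices of a component are always joined by a dense walk.

\emph{Step 3: back to the torus.} Suppose some component reaches diameter $n/3$ during the construction. The first one to do so has diameter less than $2n/3+2r<n$, so it projects injectively to the torus. It contains a dense walk with at least $n/(6r)$ steps, lying in layers no later than that of $z$. If no component reaches this diameter, the whole graph projects injectively, and taking $a=b=z$ gives a dense walk on the torus starting at $z$.

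A \emph{marked walk of size $\sigma$} is a walk with $\sigma-1$ steps together with a set of at least $\sigma/\lambda^2$ distinct blocks on it. It \emph{occurs} if all these marked blocks are faults. The sum of $\varepsilon^{\#\text{marks}}$ over marked walks of size $\sigma$ with a given starting block is at most $\gamma^\sigma$, where
\[
\gamma=2(4r+1)^3\varepsilon^{1/\lambda^2}.
\]
For small $\varepsilon$ and $c$, a union bound now excludes dense walks of size at least $n/(6r)$ starting in layers $k\le e^{cn}$, except with probability $\frac12e^{-cn}$.

\emph{Step 4: the density in one layer.} Assume there are no such long walks, and fix a layer $k\le e^{cn}$. Each block of $F\cup D_1\cup D_2$ in this layer starts an occurring marked walk of some size $\sigma\le n$. That walk lies in the ball of radius $2r\sigma$ about its start. Select disjoint balls greedily in decreasing order of radius, and let $\sigma_i$ be the selected sizes. Every starting block is within $4r\sigma_i$ of the $i$th center for some $i$. The number $N_k$ of blocks of $F\cup D_1\cup D_2$ in the layer thus satisfies $N_k\le81r^2\sum_i\sigma_i^2$.

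For $\sigma\le n$ we have $e^{\sigma^2/n}\le1+\sigma^2e^\sigma/n$. Expanding the product over $i$ gives
\[
\exp\Big(\frac{N_k}{81r^2n}\Big)\le\Xi:=\sum_{\mathcal W}\ \prod_{w\in\mathcal W}\frac{\sigma(w)^2e^{\sigma(w)}}{n}.
\]
The sum runs over all families $\mathcal W$ of pairwise disjoint occurring marked walks of size at most $n$ that start in layer $k$. By disjointness and (i),
\[
\mathbb E\,\Xi\le\exp\Big(n\sum_{\sigma\ge1}\sigma^2(e\gamma)^\sigma\Big).
\]
Choose $\varepsilon$ so that the last sum is at most $\delta/(162r^2)$. By Markov's inequality, the probability that there are no long walks and $N_k>\delta n^2$ is at most $e^{-\delta n/(162r^2)}$. A union bound over layers finishes the proof.
\end{proof}

\subsection{A criterion for spin dynamics}

Choose integers $b,\rho,K\ge1$ and a time $\tau>0$. Put $n=\lfloor L/b\rfloor$ and
\[
I_k=[k\tau,(k+1)\tau),\qquad W_k=((k-K)\tau,k\tau].
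\]
A space-time point $(x,t)$ with $t\in I_k$ belongs to the block $(\lfloor nx_1/L\rfloor,\lfloor nx_2/L\rfloor,k)$. Blocks have spatial side between $b$ and $2b$, and for $b=1$ they are single sites. The \emph{past} of $(x,t)$ is the set of points $(y,t')$ with
\[
|y-x|\le\rho,\qquad (k-K)\tau\le t'<t .
\]
For $j=1,2$, let $B_j$ be the set of points $(x,t)$, $t\ge0$, at which $s(t)$ satisfies some given local condition around $x$.

\begin{definition}[squeezed and clean points]
The set $B_j$ is \emph{squeezed} at $(x,t)$ if the past of $(x,t)$ contains points $(y^\pm,t^\pm)\in B_j$ with $\pm\ell_j(y^\pm-x)\ge6b$. When $b=1$ we require only $\pm\ell_j(y^\pm-x)\ge1$. Given a set of faulty blocks, a point is \emph{clean} if its block is not faulty and neither it nor any point in its past lies in $B_1\cup B_2$.
\end{definition}

\begin{proposition}[stability criterion]\label{prop:criterion}
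For all $r$ and $\delta>0$ there is $\varepsilon_0>0$ with the following property. Suppose $K\le r$, $\rho\le(r-1)b$, and:
\begin{enumerate}
\item[(C0)] Each block is faulty with probability at most $\varepsilon_0$. For a block in layer $k$, this event is determined by the updates during $W_k\cup I_k$ at sites within distance $\rho$ of the block.
\item[(C1)] $B_1$ is squeezed at each of its points in a non-faulty block.
\item[(C2)] $B_2$ is squeezed at each of its points that lies in a non-faulty block and has no point of $B_1$ in its past.
\end{enumerate}
Then there is $c>0$ such that for large $L$, with probability at least $1-e^{-cL}$, all but $\delta L^2$ sites are clean at every time $t\le e^{cL}$.
\end{proposition}

\begin{proof}
Let $F$ be the set of faulty blocks. Blocks at mutual distances greater than $2r$ are faulty independently. So hypothesis (i) of Lemma~\ref{lem:peierls} holds with $\varepsilon=\varepsilon_0^{1/(4r+1)^3}$.

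Let $D_j$ be the set of blocks meeting $B_j$, and let $t_j(z)$ be the first time at which $z$ meets $B_j$. Apply (C1) or (C2) to a point of $B_j$ in $z$ at that time. The points $(y^\pm,t^\pm)$ lie in blocks $z^\pm\in D_j$ behind $z$, and $t_j(z^\pm)\le t^\pm<t_j(z)$. Rounding changes $\ell_j$ by less than two in block coordinates, so $\pm\ell_j(z^\pm-z)\ge6b/(2b)-2=1$. For $b=1$ there is no rounding. This proves hypothesis (ii).

A point that is not clean has a block of $F\cup D_1\cup D_2$ behind its own block. Each block contains at most $4L^2/n^2$ sites. Now apply the lemma with $\delta/(4(2r+1)^3)$ in place of $\delta$.
\end{proof}

The criterion does not assume that the rule is monotone, and $\varepsilon_0$ does not depend on $b$ or $\tau$. The latter fact gives the uniformity in $p$ in Theorem~\ref{thm:vote}.

\section{The symmetric majority vote}\label{app:vote}

Since the rule is monotone, raising $\eta$ raises the trajectory under the natural coupling. We may therefore take $\eta=1/10$. A noise update then writes $+1$ with probability $q=11/20$. Put $\theta=3/7$ and
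\[
B_1=\{(x,t):h_x(t)>\theta\},\qquad B_2=\{(x,t):h_x(t)\ge-\theta\},\qquad \ell_1=x_1,\quad\ell_2=x_2 .
\]
By \eqref{flip}, the rule cannot create a plus spin outside $B_1$. Outside $B_2$ it acts along $x+\Z u$ as the \emph{chain rule}: a spin becomes $-1$ if both its neighbors are $-1$, and is otherwise unchanged. The chain rule is monotone.

\begin{lemma}[the chain orders]\label{lem:chain}
Run the chain rule on $\Z$ from the all-$(+1)$ state, with noise strength $0<p\le1/2$ and $q=11/20$. Under either update scheme, for integer $T\ge1$,
\[
\PP[s_0(T)=+1]\le C\Big(p+\frac1{pT}\Big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $a_i(t)$ be the probability that $i$ given consecutive spins are all $+1$. The probability of the pattern $(-,+,-)$ is $d=a_1-2a_2+a_3$. The rule removes isolated plus spins and does nothing else.

Let $\partial$ denote the time derivative for asynchronous updates and the forward difference for synchronous ones. In both cases,
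\begin{align*}
\partial a_1&=p(q-a_1)-(1-p)d,\\
\partial a_2&\le2p(qa_1-a_2)+2p^2,\\
\partial a_3&\ge p(2qa_2-3a_3)-4p^2 .
\end{align*}
For asynchronous updates, only noise affects $a_2$ and $a_3$, and the inequalities hold without the $p^2$ terms. In the last line we dropped the gain from noise at the middle site. For synchronous updates, they follow from
\begin{align*}
a_2(t+1)&=p^2q^2+2pq(1-p)(a_1-d)+(1-p)^2a_2,\\
a_3(t+1)&\ge(1-p)^3a_3+2pq(1-p)^2a_2 .
\end{align*}

Let bars denote time averages over $[0,T)$. Since $-1\le a_i(T)-a_i(0)\le0$, averaging gives
\[
\bar d\le2\Big(p+\frac1T\Big),\qquad \bar a_2\le q\bar a_1+p+\frac1{2pT},\qquad \bar a_3\ge\frac{2q}3\bar a_2-\frac{4p}3 .
\]
Hence
\[
\bar a_1=2\bar a_2-\bar a_3+\bar d\le q\Big(2-\frac{2q}3\Big)\bar a_1+O\Big(p+\frac1{pT}\Big).
\]
The coefficient of $\bar a_1$ on the right is $539/600<1$, so $\bar a_1=O(p+1/(pT))$. The chain is monotone and starts from its maximal state, so $a_1$ is non-increasing and $a_1(T)\le\bar a_1$.
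\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
\emph{Constants.} Set $\kappa=1/2000$ and $\tau=\lceil\kappa/p\rceil$. Choose an even integer $K$ and a number $0<p_*\le\kappa$ such that
\[
2e^{-K\kappa/2}\le\kappa,\qquad C\Big(p_*+\frac1{K\kappa}\Big)\le\kappa .
\]
For $p\le p_*$ we have $\kappa\le p\tau\le2\kappa$. Call a site \emph{still} in layer $k$ if it has no noise update in the interior of $I_k$. This fails with probability at most $2\kappa$.

\emph{Local events.} For a site $y$ and a layer $k$, define the following events. They depend only on the updates.
\begin{itemize}
\item $\mathsf N_y$: the site $y$ is still, it has a noise update in $W_k$, and the last one writes $-1$.
\item $\mathsf P^\pm_y$: the event $\mathsf N_y$ holds, with that last update at time $t_0$. The site $y\pm u$ is still and has no $+$ noise update in $(t_0,k\tau]$. It has a noise update in $W_k$ at or before $t_0$, and the last such update writes $-1$.
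\item $\mathsf O_y$: the site $y$ is still, and the following auxiliary chain equals $-1$ at $y$ at time $k\tau$. The chain lives on the sites $y+iu$, $|i|\le M$, and starts from all $+1$ at time $(k-K)\tau$. Its two end spins are frozen. Its other sites use the actual updates, with the chain rule in place of $\A$.
\end{itemize}
We claim that $M\ge2$ can be chosen, independently of $p$ and $R$, so that
\begin{equation}\label{means}
\PP[\mathsf N_y]\ge\tfrac9{20}-3\kappa,\qquad \PP[\mathsf P_y^\pm]\ge\tfrac{81}{620}-5\kappa,\qquad \PP[\mathsf O_y]\ge1-4\kappa .
\end{equation}
The first bound holds because $W_k$ contains no noise update at $y$ with probability at most $e^{-K\kappa}\le\kappa$.

For the second, first ignore stillness and the lower end of $W_k$. The age $k\tau-t_0$ is exponential or geometric with parameter $p$. The probability of no $+$ noise at $y\pm u$ during $(t_0,k\tau]$ is then $1/(1+q)$ for asynchronous updates and $1/(1+q-pq)$ for synchronous ones. The required pattern thus has probability at least $(1-q)^2/(1+q)=81/620$. Stillness of both sites costs at most $4\kappa$. Requiring the two noise updates to lie in $W_k$ costs at most $2e^{-K\kappa/2}\le\kappa$.

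For the third, Lemma~\ref{lem:chain} shows that the infinite chain is $+1$ at the origin after time $K\tau$ with probability at most $\kappa$. Two adjacent sites with no noise during $W_k$ remain $+1$ throughout, and so cut the chain in two. A given pair has this property with probability at least $e^{-8K\kappa}$. Choose $M$ so that such a pair exists on each side of the origin within $|i|<M$, with probability at least $1-\kappa$. On that event the finite and infinite chains agree at the origin. Adding the cost of stillness proves \eqref{means}.

These events force spins to be $-1$. Let $t\in I_k$, and say that a site \emph{avoids} $B_j$ if it is outside $B_j$ at all times in $[(k-K)\tau,t)$. Then $s_y(t)=-1$ in each of the following cases.
\begin{enumerate}
\item[(N)] $\mathsf N_y$ holds and $y$ avoids $B_1$. Indeed, nothing can create a plus at $y$ after its last noise update.
\item[(P)] $\mathsf P^\pm_y$ holds and $y\pm u$ avoids $B_1$. Then $s_{y\pm u}=-1$ throughout $[t_0,t]$. By \eqref{flip}, this prevents $y$ from flipping after $t_0$, whatever the value of $h_y$.
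\item[(O)] $\mathsf O_y$ holds and all sites $y+iu$ with $|i|<M$ avoid $B_2$. These sites follow the chain rule, so they stay below the auxiliary chain. Thus $s_y(k\tau)=-1$, and nothing creates a plus at $y$ in $(k\tau,t]$.
\end{enumerate}
Holding the state at $-1$ for times $t\le0$ does not affect these implications.

\emph{Faults.} Take $b=\lfloor\kappa R/6\rfloor$ and $\rho=(M+1)R$. For large $R$, the number $r$ in Proposition~\ref{prop:criterion} can then be fixed independently of $R$ and $p$. Take $\delta=1/100$.

Declare a block in layer $k$ faulty if, for some site $x$ of the block, some rectangle $Q\subset\Lambda_x$ and some $\mathsf E\in\{\mathsf N,\mathsf P^+,\mathsf P^-,\mathsf O\}$,
\[
\#\{y\in Q:\mathsf E_y\text{ holds}\}<|Q|\,\PP[\mathsf E_y]-\kappa|\Lambda_x| .
\]
Events in different rows are independent, and each row contributes at most $2R+1$ to the count. By Hoeffding's inequality and a union bound, a block is faulty with probability $O(R^6e^{-2\kappa^2(2R+1)})$. So (C0) holds for all large $R$, uniformly in $p\le p_*$.

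We will use the following estimate twice. Let $(x,t)$ lie in a non-faulty block. Suppose $\Lambda_x$ contains two disjoint rectangles, each with at least $(\frac12-\kappa)|\Lambda_x|$ sites. Suppose that on each rectangle one of the four events forces $s_y(t)=-1$, and that the two probabilities sum to at least $\mu-8\kappa$, where $\mu\le3/2$. The fraction of minus spins in $\Lambda_x$ is then at least
\[
(\tfrac12-\kappa)(\mu-8\kappa)-2\kappa\ge\tfrac\mu2-\tfrac{15}2\kappa .
\]
Therefore
\begin{equation}\label{field}
h_x(t)\le1-\mu+15\kappa=1-\mu+0.0075 .
\end{equation}

\emph{First stage.} Let $(x,t)\in B_1$ lie in a non-faulty block. Suppose its past contains no point of $B_1$ with $y_1-x_1\ge\kappa R$. Case (N) applies on the part of $\Lambda_x$ where $y_1-x_1\ge\kappa R$. Case (P), with the plus sign, applies on the part where $\kappa R-R\le y_1-x_1<\kappa R$. Both rectangles are large enough when $R\ge1/\kappa$. We may take $\mu=\frac9{20}+\frac{81}{620}=\frac{18}{31}$, so \eqref{field} gives
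\[
h_x(t)\le\tfrac{13}{31}+0.0075<\tfrac37 .
\]
This contradicts $(x,t)\in B_1$. The reflected argument uses $\mathsf P^-$. Since $\kappa R\ge6b$, (C1) follows.

\emph{Second stage.} Let $(x,t)\in B_2$ lie in a non-faulty block and have no point of $B_1$ in its past. Suppose its past contains no point of $B_2$ with $y_2-x_2\ge\kappa R$. The chains are horizontal, so case (O) applies on the part of $\Lambda_x$ where $y_2-x_2\ge\kappa R$. Case (N) applies on the rest. With $\mu=1+\frac9{20}$, \eqref{field} gives
\[
h_x(t)\le-\tfrac9{20}+0.0075<-\tfrac37 .
\]
This contradicts $(x,t)\in B_2$. Together with the reflected argument, it proves (C2).

\emph{Conclusion.} Clean points have $h_x<-\theta$, and $m$ is the spatial average of $h_x$. Proposition~\ref{prop:criterion} gives $m(t)\le-0.99\,\theta+0.01<-0.4$ for all $t\le e^{cL}$, with probability at least $1-e^{-cL}$. So the vote remembers.

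Letting $L\to\infty$ at fixed $t$ and using translation invariance, we get $\PP[h_0(t)<-\theta]\ge0.99$ on $\Z^2$ for every $t$. Any limit point of the time-averaged laws is a translation-invariant steady state with the same bound. Spin-flip symmetry gives the positive state.

For the third state, change the convention for $t\le0$: let each spin equal the value of its most recent noise update. The state at time zero is then independent from site to site, with mean $\eta$. At $\eta=1/10$, implications (N) and (P) still hold, since the rule does not act before time zero. Thus (C0) and (C1) hold, and we may apply the criterion with $B_2$ empty. This gives $\PP[h_0(t)>\theta]\le0.01$ on $\Z^2$ for all $t$. Monotonicity extends the bound to $\eta\le1/10$, and symmetry gives $\PP[h_0(t)<-\theta]\le0.01$ for $\eta\ge-1/10$. Time averaging finishes the proof.
\end{proof}

\section{Fully symmetric monotone rules}\label{app:monotone}

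If $g$ and $f$ commute with the lattice symmetries and $f(-s)=-f(s)$, then \eqref{template} is fully symmetric. It is monotone if $g$ and $f$ are. In this section and the next we take
\begin{equation}\label{bad}
B_1=\{(x,t):g(s(t))_x=+1\},\qquad B_2=\{(x,t):g(-s(t))_x=-1\},\qquad\ell_1=x_1,\quad\ell_2=x_1+x_2 .
\end{equation}
Directly from \eqref{template},
\begin{equation}\label{modes}
\A\le f\ \text{ outside }B_1,\qquad \A=-1\ \text{ outside }B_1\cup B_2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}(a)]
Choose $\beta>0$ with $\beta\le q_\pm\le\frac12-\beta$ on the given compact set. For a monotone rule, the trajectory increases with $q_+$ and decreases with $q_-$. It therefore suffices to treat $q_+=\frac12-\beta$ and $q_-=\beta$.

\emph{The rule.} Let $a$ and $R\ge4a$ be integers and let $\vartheta>0$, all to be chosen. Define the square $Y_y=y+[-a,a]^2$ and the cross
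\[
C_y=y+\big([-2a,2a]\times\{0\}\ \cup\ \{0\}\times[-2a,2a]\big).
\]
If $s$ is constant on $C_y$ for some $y\in Y_x$, let $f(s)_x$ be that constant. Otherwise let $f(s)_x=s_x$. Any two crosses centered in $Y_x$ intersect, so $f$ is well defined. It is monotone and fully symmetric.

Call a square $Y_y$ \emph{dark} if most of its spins are $-1$. Call a box $\Lambda_z$ \emph{bright} if the fraction of $y\in\Lambda_z$ with $Y_y$ dark is less than $\vartheta$. Set $g(s)_x=+1$ if $\Lambda_{x+3Rv}$ and $\Lambda_{x+3Rv'}$ are both bright for some pair $\{v,v'\}$ in \eqref{pairs}, and $g(s)_x=-1$ otherwise. Then \eqref{template} is monotone and fully symmetric.

\emph{Local events.} For synchronous updates take $\tau=T=1$. For asynchronous updates take $\tau=e^{-T}=\beta/4$. Fix $K$ with $K\tau\ge T+1$.

Call a site \emph{quiet} in layer $k$ if it has an update in $(k\tau-T,k\tau]$, the last such update is not $+$ noise, and it has no update in the interior of $I_k$. Sites are quiet independently, with probability at least $\frac12+\frac\beta2$. Define two events.
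\begin{itemize}
\item $\mathsf Q_y$: more than half of the sites of $Y_y$ are quiet.
\item $\mathsf S_y$: more than $|Y_y|/2$ sites of $Y_y\setminus C_y$ are quiet. In addition, every site of $C_y$ has an update in $(k\tau-T-1,k\tau-T]$, the last of which is $-$ noise, and has no update in $(k\tau-T,k\tau)$.
\end{itemize}
The cross has $8a+1$ sites, and the two requirements in $\mathsf S_y$ are independent. The first has probability tending to one as $a\to\infty$. So for some $c_\beta>0$ and all large $a$, under both update schemes,
\[
\PP[\mathsf S_y]\ge\tfrac12c_\beta^{\,8a+1},\qquad \PP[\mathsf Q_y\text{ fails}]\le e^{-\beta^2(2a+1)^2/2}.
\]
The second bound is Hoeffding's inequality. Its exponent is quadratic in $a$, while that of the first is linear. We can thus fix $a$ and $\vartheta$ with
\[
\PP[\mathsf S_y]\ge2\vartheta,\qquad\PP[\mathsf Q_y\text{ fails}]\le\vartheta/2 .
\]

Let $t\in I_k$, and use the word ``avoids'' as in App.~\ref{app:vote}. The square $Y_y$ is dark at time $t$ in both of the following cases.
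\begin{enumerate}
\item[(S)] $\mathsf S_y$ holds and all sites of $Y_y$ avoid $B_1$. The cross $C_y$ is $-1$ during $[k\tau-T,k\tau)$. By \eqref{modes}, each rule update in $Y_y$ during $(k\tau-T,k\tau]$ writes $-1$. So every quiet site of $Y_y\setminus C_y$ is $-1$ at time $t$.
\item[(Q)] $\mathsf Q_y$ holds and all sites of $Y_y$ avoid $B_1$ and $B_2$. By \eqref{modes}, every quiet site of $Y_y$ is $-1$ at time $t$.
\end{enumerate}

\emph{Faults.} Take $b=\lfloor R/12\rfloor$, $\rho=8R$ and $\delta=\beta/8$. Again $r$ can be fixed independently of $R$. Declare a block faulty if, for one of its sites $x$ and one of the eight boxes $\Lambda_{x+3Rv}$, either $\mathsf S_y$ holds for less than a fraction $\vartheta$ of the sites $y$ in the box, or $\mathsf Q_y$ fails for at least a fraction $\vartheta$.

Within each residue class of sites modulo $4a+1$, the events at different sites are independent. Hoeffding's inequality applied to each class bounds the fault probability by $O(R^2e^{-c'R^2})$, with $c'>0$ independent of $R$. So (C0) holds for large $R$.

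\emph{First stage.} Let $(x,t)$ lie in a non-faulty block, with no point of $B_1$ in its past having $y_1-x_1\ge R/2$. Each pair in \eqref{pairs} contains a vector $v$ with $v_1\ge1$. All squares centered in $\Lambda_{x+3Rv}$ lie in the region $y_1-x_1\ge R/2$. By (S), this box is not bright at time $t$. Hence $(x,t)\notin B_1$. With the reflected argument, this proves (C1).

\emph{Second stage.} Let $(x,t)$ lie in a non-faulty block. Suppose its past contains no point of $B_1$, and no point of $B_2$ with $\ell_2(y-x)\ge R/2$. The squares associated with the first pair in \eqref{pairs} lie in the region $\ell_2(y-x)\ge R-2a\ge R/2$. A square that is dark for $s$ is not dark for $-s$. So by (Q), both boxes of this pair are bright for $-s(t)$, and $(x,t)\notin B_2$. The third pair handles the opposite side, which proves (C2).

\emph{Conclusion.} By \eqref{modes}, a site that is clean and quiet has spin $-1$. In each layer, at least $(\frac12+\frac\beta4)L^2$ sites are quiet, except with probability $e^{-\beta^2L^2/8}$. Proposition~\ref{prop:criterion} and a union bound give $m(t)\le-\beta/4$ for all $t\le e^{cL}$, with probability at least $1-e^{-cL}$, for some $c>0$.
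\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}(b)]
By symmetry, we may assume that either $q_+\ge1/2$ or $q_-=0<q_+$. If the rule remembers, then from the all-$(-1)$ state $\limsup_{L\to\infty}\mathbb E\,m(t)\le-c$ for every fixed $t$. We contradict this in both cases.

If $q_+\ge1/2$, the most recent update of a site is $+$ noise with probability at least $(1-e^{-t})/2$ for $t\ge1$. So $\mathbb E\,m(t)\ge-e^{-t}$.

For $q_-=0$ we use the frozen-droplet argument of Refs.~\cite{toom,pbsl}. Let $\mathcal N=-\mathcal N$ be a finite neighborhood for the rule, and let $S$ be the set of sums of subsets of $\mathcal N$. For $x\in S$ and $v\in\mathcal N$, at least one of $x\pm v$ is in $S$: add $v$ to a subset representing $x$, or remove it. Thus if $s\equiv+1$ on $S$, then $s_{x+v}\ge-s_{x-v}$ for all $v\in\mathcal N$. Monotonicity and $XC_\pi$ symmetry give $\A(s)_x\ge-\A(s)_x$, so $\A(s)_x=+1$.

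With no $-$ noise, a translate of $S$ that becomes all $+1$ therefore stays so. In each unit of time, noise makes a given translate all $+1$ with probability bounded below independently of $L$. Hence $\mathbb E\,m(t)\to1$ as $t\to\infty$, uniformly in large $L$.
\end{proof}

\section{A fully symmetric rule for all biases}\label{app:all}

Let $g$ and $f$ be as in Theorem~\ref{thm:all}. Both depend only on spins within $\ell^1$ distance seven, both commute with the lattice symmetries, and $f(-s)=-f(s)$. We keep the definitions \eqref{bad}. The next lemma replaces the noise estimates of the previous sections.

\begin{lemma}[the texture destroys order]\label{lem:texture}
Suppose $g(s)=-1$ at all five sites of $P_y$.
\begin{enumerate}
\item[(i)] If $s\equiv+1$ on $P_y$, then $\A(s)=-1$ at some site of $P_y$.
\item[(ii)] If $P_y$ contains a minus spin, it still does after a rule update at any single site.
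\item[(iii)] After a synchronous rule update, $P_y$ contains a minus spin.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{modes}, $\A\le f$ on $P_y$. Note also that if $2\le d_y<\infty$, some neighbor $y'$ has the same spin as $y$ and $d_{y'}=d_y-1$.

(i) We have $d_y\ge2$. We also have $d_y\le7$, since otherwise $g(s)_y=+1$. So one of $d_y,d_{y'}$ lies in $\{2,4,6\}$, and $f=-1$ at that site.

(ii) A minus spin of $P_y$ can flip only if all four of its neighbors are $-1$. At least one of them lies in $P_y$.

(iii) The all-plus case is (i). If $s$ is not constant on $P_y$, some minus spin of $P_y$ has an opposite neighbor and does not flip. If $s\equiv-1$ on $P_y$ and $y$ flips, then $d_y\in\{2,4,6\}$. Then $d_{y'}$ is odd, and $y'$ does not flip.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $b=K=1$, $\rho=12$, $r=13$ and $\delta=1/4$, and let $\tau$ be a large integer. Call the eight sets $P_{x+2v}$, with $v$ from \eqref{pairs}, the \emph{probes} of $x$. Let $U_x$ be the set of sites within distance 12 of $x$. It contains every spin read by an update in a probe of $x$.

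The block $(x,k)$ is non-faulty if all of the following hold.
\begin{itemize}
\item No site of $U_x$ has a noise update during $W_k\cup I_k$.
\item Every site of $U_x$ is updated during $W_k$.
\item In the asynchronous case, for each probe there is a subinterval of $W_k$ in which all five of its sites, and no other sites of $U_x$, are updated.
\end{itemize}
A given unit interval has the last property with a fixed positive probability. Thus (C0) holds if we first take $\tau$ large and then $p_*$ small.

Let $(x,t)$ lie in a non-faulty block. We claim that a probe whose sites avoid $B_1$ contains a minus spin at time $t$. If $(k-1)\tau\le0$, this follows from the all-minus initial state and parts (ii) and (iii) of Lemma~\ref{lem:texture}. Otherwise, the synchronous case is part (iii). In the asynchronous case, consider the subinterval assigned to the probe. If the probe is all $+1$ at its start, then by part (i) one of its sites would flip if updated. Nothing in $U_x$ changes until a site of the probe flips, and all five are updated, so a flip occurs. By part (ii), the probe contains a minus spin from then until time $t$.

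Each pair in \eqref{pairs} has a probe in the region $y_1-x_1\ge1$ and a probe in the region $y_1-x_1\le-1$. If the past of $(x,t)$ has no point of $B_1$ in one of these regions, the claim gives $(x,t)\notin B_1$. This is (C1).

By \eqref{modes}, a site of $U_x$ that avoids $B_1$ and $B_2$ has spin $-1$ at time $t$. Both probes of the first pair lie in $\ell_2(y-x)\ge1$, and both probes of the third pair lie in $\ell_2(y-x)\le-1$. If the past of $(x,t)$ has no point of $B_1$, and no point of $B_2$ in one of these regions, then one pair of probes is all $-1$. Hence $(x,t)\notin B_2$, which is (C2).

The same observation shows that clean sites have spin $-1$. Proposition~\ref{prop:criterion} gives $m(t)\le-1/2$ for all $t\le e^{cL}$, with probability at least $1-e^{-cL}$. The values written by the noise updates were never used, so they may be chosen by an adversary.
\end{proof}

\end{document}
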